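\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rand}{\textnormal{\textsc{Rand}}}
\newcommand{\Like}{\textnormal{\textsc{Like}}}

\title{The Information Cost of Envy-Freeness in Online Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods arrive one at a time, and each must be given at once to one of $n$ agents with additive valuations. Envy-freeness up to one good (EF1) is known to be unattainable under several specific kinds of predictions. We determine how much prediction of \emph{any} kind it requires. The answer is $(1-o(1))\,n\log_2 n$ bits, so naming one permutation of the agents is asymptotically optimal. Relaxing EF1 saves little. For every fixed $k$, any positive approximation to envy-freeness up to $k$ goods (EF$k$) requires $(\frac{1}{k+1}-o(1))\,n\log_2 n$ bits, while $(\frac1k+o(1))\,n\log_2 n$ bits give an $\Omega(1/\log n)$-approximation if the predictor sees the algorithm's random bits. Finally, consider randomized algorithms without predictions, with $n\ge4$ and failure probability $\delta\le1/2$. We prove that any positive approximation to EF$k$ requires $k=\Omega(\log(n/\delta))$, which matches the known upper bound for every fixed factor below one. All our lower bounds hold against a non-adaptive adversary, even if the algorithm knows the number of goods and every agent's maximum item value and total value. They use polynomially many goods, with values of unrestricted precision.
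\end{abstract}

\section{Introduction}

A platform that distributes donations, impressions or computing capacity must usually commit each unit before it sees the next. In the \emph{online fair division} model, indivisible goods arrive in sequence, the agents' values for a good are revealed on arrival, and the good is assigned permanently. The standard offline benchmark is \emph{envy-freeness up to one good} (EF1), which can always be met when all goods are known \citep{lipton2004,budish2011}. Online, no deterministic algorithm approximates it \citep{neoh2025}. This has prompted a search for side-information that restores fairness.

So far, that search has examined one kind of prediction at a time. Each agent's total value suffices for proportionality up to one good (PROP1), but gives no approximation to EF1 for three or more agents \citep{neoh2025}. \citet{choo2026} proposed the lighter \emph{maximum item value} (MIV) predictions. They showed that these yield approximate PROP1 and no approximation to EF1, and they argued that PROP1 is the benchmark suited to weak predictions. They also showed that a uniformly random allocation is approximately PROP1 with high probability against a non-adaptive adversary. Both of their positive results have since been improved \citep{neoh2026,du2026,chen2026,cohen2026}.

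The failure of two particular statistics does not show that envy-freeness is incompatible with weak predictions. Some other short summary of the future might suffice, especially when combined with randomization or with permission to remove a few more goods. The best general bound is due to \citet{cohen2026}: every randomized algorithm has an instance on which it approximates EF1 with probability at most $e^{-\Omega(n)}$. This leaves open that a constant number of predicted bits per agent gives exact EF1. It also leaves open that randomization alone gives approximate envy-freeness up to \emph{two} goods. We rule out both possibilities, with bounds that are tight.

\subsection{Our Contributions and Paper Outline}

We allow a prediction to be an arbitrary function of the whole instance, and charge only for its length. Every lower bound below applies to randomized algorithms facing a non-adaptive adversary. It continues to hold when the number of goods, the MIVs and the total values are supplied for free.

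\textbf{1. Exact EF1 (Section~\ref{sec:exact}).}
Achieving EF1 requires $n\log n-O(n\log\log n)$ bits of prediction, even with $O(n\log n)$ goods whose values lie in $[3/4,1]$ (Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}). Envy-cycle elimination can be run online from a prediction of $\lceil\log n!\rceil$ bits, so the leading constant is optimal. Equivalently, the best worst-case probability with which an online algorithm returns an EF1 allocation is $n^{-(1+o(1))n}$.

\textbf{2. Approximate EF$k$ (Section~\ref{sec:approx}).}
For every $\alpha>0$ and $k\le\log n$, achieving $\alpha$-EF$k$ requires $\frac{n\log n}{k+1}-O(n\log\log n)$ bits (Theorem~\ref{thm:approx} and Corollary~\ref{cor:approx}). Thus no prediction of $o(\log n)$ bits per agent gives any approximation to EF$k$ for constant $k$. Conversely, $\frac{n\log n}{k}+O(n\log\log n)$ bits suffice for $\alpha=1/(12\log n)$, provided the predictor sees the algorithm's random bits. This follows from a lower bound on the fraction of all allocations that are approximately EF$k$ (Theorem~\ref{thm:rand}).

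\textbf{3. Randomization alone (Section~\ref{sec:log}).}
Let $n\ge4$ and $\delta\le1/2$. An algorithm that achieves $\alpha$-EF$k$ with probability $1-\delta$, for any $\alpha>0$, must have $k=\Omega(\log(n/\delta))$ (Corollary~\ref{cor:log}). \citet{cohen2026} proved a matching upper bound for every fixed $\alpha<1$ using the \Like{} rule, and a lower bound for that rule only. Our result shows that no algorithm improves on \Like{} by more than a constant factor. Proportionality behaves differently: there, they showed that remembering past allocations reduces the number of goods needed from logarithmic to doubly logarithmic.

The lower bounds share one construction (Section~\ref{sec:hide}). Although the algorithm sees every value before it acts, it learns whether a good matters to an agent only after assigning it. The construction uses numbers of the form $Q^{-z}$, where the integer $z$ has polynomially many bits. We make no claim about instances of bounded precision.

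\section{Preliminaries and Related Work}\label{sec:prelims}

We write $[z]=\{1,\dots,z\}$, and $\log$ has base $2$. There are $n\ge2$ agents and goods $G=\{g_1,\dots,g_m\}$, indexed by arrival. Agent $i$ has an additive valuation $v_i:2^G\to\mathbb R_{\ge0}$. When $g_t$ arrives, the algorithm sees $v_1(g_t),\dots,v_n(g_t)$ and assigns $g_t$ irrevocably. The result is an \emph{allocation} $(A_1,\dots,A_n)$, which is a partition of $G$. Unless stated otherwise, the algorithm knows only $n$ in advance.

\subsection{Fairness Notions}

\begin{definition}[$\alpha$-EF$k$]
Let $\alpha\in(0,1]$ and let $k\ge1$ be an integer. An allocation is \emph{$\alpha$-EF$k$} if for all agents $i\ne j$ there is a set $S\subseteq A_j$ with $|S|\le k$ and $v_i(A_i)\ge\alpha\cdot v_i(A_j\setminus S)$. The case $\alpha=k=1$ is \emph{EF1}.
\end{definition}

\subsection{Adversaries and Success Probability}

Our adversary is \emph{non-adaptive}: it fixes the instance without seeing the algorithm's random bits. An algorithm \emph{achieves} a property with probability $p$ if, on every instance, its output has the property with probability at least $p$. An algorithm is \emph{informed} if it is told in advance the number $m$ and, for every agent $i$, the exact values $\max_{g\in G}v_i(g)$ and $v_i(G)$.

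To bound $p$ for informed algorithms, we give a finitely supported distribution over instances on which this information is constant. We then bound the success probability of every deterministic algorithm. By averaging, every randomized algorithm obeys the same bound on some instance in the support.

\subsection{Predictions of Bounded Length}

\begin{definition}[Prediction cost]
A \emph{$b$-bit prediction} is a string in $\{0,1\}^b$ given to the algorithm before the first arrival. It may be any function of the instance and of the algorithm's random bits. We write $B(n,k,\alpha)$ for the least $b$ such that some algorithm with some $b$-bit prediction achieves $\alpha$-EF$k$ with probability at least $1/2$.
\end{definition}

Predictions are error-free in this definition, which only strengthens a lower bound. The following standard observation lets us work with success probabilities.

\begin{lemma}\label{lem:bits}
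If a property is achieved with probability $1/2$ using a $b$-bit prediction, then it is achieved with probability $2^{-b-1}$ without one. If it is achieved with probability $p>0$ without a prediction, then it is achieved with probability $1-1/e$ using $\lceil\log(1/p)\rceil$ bits. Both statements also hold for informed algorithms.
\end{lemma}
\begin{proof}
For the first statement, guess the prediction uniformly at random. For the second, let $b=\lceil\log(1/p)\rceil$ and draw independent random bits for $2^b$ runs. The prediction names a successful run, and the algorithm follows that run. No successful run exists with probability at most $(1-p)^{2^b}\le1/e$.
\end{proof}

\subsection{Other Related Work}

\textbf{Online Envy-Freeness.}
Against an adaptive adversary and without predictions, \citet{neoh2026} rule out every positive approximation to EF$k$ for fixed $k$. Against a non-adaptive adversary, \citet{chen2026} bound the probability of approximate EF1 by $(n+1)/(2n)$. \citet{cohen2026} improve this to $e^{-\Omega(n)}$ using a hidden set of target agents. They also prove a bound of $1/n!$ for the stronger notion of envy-freeness up to any good. A separate line of work measures envy additively, with values bounded by one \citep{benade2018,halpern2025}. Additive bounds do not imply approximate EF$k$, because the goods in an envied bundle may all be tiny.

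\textbf{Advice and Communication.}
Charging a prediction for its length is the approach of advice complexity; see \citet{boyar2017}. In online fair division, \citet{aleksandrov2017} study advice for matching size and welfare, where a bound of $\log n!$ bits also arises. \citet{feige2025} studies offline communication, and shows that EF1 for unit-demand agents takes $\Theta(\log n)$ bits per agent. Our counting in Section~\ref{sec:approx} is similar in spirit. The additional obstacle here is that an online algorithm sees all values for free as they arrive. We overcome it with bisection, a device used for advice lower bounds in bin packing by \citet{boyar2016}.

\section{Revealed Values Can Hide Preferences}\label{sec:hide}

We want each agent to have a random set of \emph{marked} goods that outweigh all her other goods. The weight of a good must not reveal whether it is marked. Bisection on a logarithmic scale achieves this.

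\begin{lemma}\label{lem:hide}
Let $Q>1$ and $x\in\{0,1\}^L$. For $t\in[L]$, define
\[
z_t=2^{L-t}+\sum_{s<t}(1-x_s)2^{L-s}
\qquad\text{and}\qquad
w_t=Q^{\,z_t-2^L}.
\]
Then $w_t$ depends only on $x_1,\dots,x_{t-1}$, and $Q^{1-2^L}\le w_t\le1/Q$. Moreover, if $x_t=1$ and $x_{t'}=0$, then $w_t\ge Q\,w_{t'}$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition and from $1\le z_t\le2^L-1$. Let $\theta=\sum_{s\le L}(1-x_s)2^{L-s}$. If $x_{t'}=0$, then $z_{t'}$ is a partial sum of $\theta$, so $z_{t'}\le\theta$. If $x_t=1$, then $z_t-\theta\ge2^{L-t}-\sum_{s>t}2^{L-s}=1$.
\end{proof}

A \emph{marked sequence} with parameters $(L,q,Q)$ consists of $L$ goods. Each good is marked for each agent independently with probability $q$. Applying Lemma~\ref{lem:hide} to the marks of agent $i$ gives her \emph{weights} $w_i(g_1),\dots,w_i(g_L)$, which we extend additively to sets. Her value for a good will be a fixed function of its weight.

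The algorithm can infer the marks of past goods and react to them. The next lemma shows that its reactions only determine how much of a fixed random table is read.

\begin{lemma}\label{lem:table}
Fix a deterministic algorithm and everything it has seen before a marked sequence. The marks can be coupled with independent $\mathrm{Bernoulli}(q)$ variables $Y(i,j,s)$, for $i,j\in[n]$ and $s\in[L]$, so that the following holds. The $s$-th good of the sequence that agent $j$ receives is marked for agent $i$ if and only if $Y(i,j,s)=1$.
\end{lemma}
\begin{proof}
Generate the marks in order of arrival. The values of $g_t$, and hence its recipient $j$, are determined by the marks of earlier goods. If $g_t$ is the $s$-th good that $j$ receives, use $(Y(i,j,s))_{i\in[n]}$ as its marks. These entries have not been read before. Conditioned on the past, they are therefore independent $\mathrm{Bernoulli}(q)$ variables, as required.
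\end{proof}

For approximate EF$k$, we use the following way to make the MIVs and total values uninformative. Take $M$ \emph{core} goods with values in $[0,1/Q]$, where $Q=2M/\alpha$. Append two \emph{closing} goods, which agent $i$ values at $1$ and at $1$ minus her total value for the core. Every agent then has maximum item value $1$ and total value $2$.

Call agent $i$ \emph{trapped} if some other agent holds $k+1$ core goods $g$, each satisfying $v_i(g)>0$ and $v_i(g)\ge Q\,v_i(g')$ for all core goods $g'\in A_i$.

\begin{lemma}\label{lem:trap}
An allocation with three trapped agents is not $\alpha$-EF$k$.
\end{lemma}
\begin{proof}
Some trapped agent $i$ receives no closing good. After any $k$ goods are removed from the bundle that traps her, one of the $k+1$ goods remains, say $g$. Then $v_i(A_i)\le M\,v_i(g)/Q<\alpha\,v_i(g)$.
\end{proof}

\section{Exact EF1}\label{sec:exact}

We start with the upper bound, which is a direct reading of the envy-cycle procedure of \citet{lipton2004}. That procedure exchanges whole bundles, but it never moves a good from one bundle to another.

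\begin{proposition}\label{prop:ece}
A deterministic online algorithm with a $\lceil\log n!\rceil$-bit prediction always returns an EF1 allocation. Without a prediction, EF1 can be achieved with probability $1/n!$.
\end{proposition}
\begin{proof}
Maintain $n$ bins and a tentative bijection between agents and bins that is EF1. When a good arrives, rotate the bijection along cycles of the envy graph until no cycle remains. Each rotation preserves EF1 and strictly benefits the agents on the cycle, so this terminates. Some bin is then envied by nobody, and placing the good in that bin preserves EF1.

This simulation is online and uses no prediction. Let the prediction be its final bijection, and give each good to the agent whom the prediction matches to the good's bin. For the second claim, guess the bijection uniformly at random.
\end{proof}

Our first main result shows that guessing the bijection is asymptotically as good as any strategy.

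\begin{theorem}\label{thm:exact}
If an informed randomized algorithm achieves EF1 with probability $p$, then
\[
p\le2^{-n\log n+O(n\log\log n)}.
\]
This holds even on instances with $O(n\log n)$ goods and all values in $[3/4,1]$.
\end{theorem}

In the proof, all goods are nearly equal, so the bundle sizes are forced. The weights act as small defects. An agent with a smaller bundle cannot tolerate a marked defect unless every larger bundle has one too.

\begin{proof}
Let $n$ be sufficiently large, and set
\[
h=\left\lfloor\log\frac{n}{2\log^2n}\right\rfloor,\qquad
\ell=\left\lceil\frac{n}{\log n}\right\rceil+2,\qquad
m=hn+\ell .
\]
Present a marked sequence with parameters $(m-2,\,1/2,\,4m)$ and values $v_i(g)=1-w_i(g)$. The total weight $W_i$ of this sequence is at most $1/4$. Finish with two goods that agent $i$ values at $1$ and $3/4+W_i$. Every agent has maximum item value $1$ and total value $m-1/4$. In particular,
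\[
|X|-1/4\le v_i(X)\le|X|\qquad\text{for all }X\subseteq G .
\]

Fix a deterministic algorithm, and suppose that its allocation is EF1. By the last display, bundle sizes differ by at most one. Hence $\ell$ agents hold $h+1$ goods and the others hold $h$. Among the agents who hold neither of the last two goods, choose a set $R$ of $\ell-2$ agents with $h+1$ goods and a set $P$ of $n-\ell-2$ agents with $h$ goods.

For $i\in P$ and $j\in R$, we have $v_i(A_i)=h-w_i(A_i)$, and $v_i(A_j\setminus\{g\})\ge h-w_i(A_j)$ for every $g\in A_j$. Thus EF1 implies $w_i(A_i)\le w_i(A_j)$. If $A_i$ contained a good marked for $i$ and $A_j$ contained none, Lemma~\ref{lem:hide} would give $w_i(A_j)\le w_i(A_i)/4<w_i(A_i)$. In terms of Lemma~\ref{lem:table}, each $i\in P$ therefore satisfies at least one of the following:
\begin{enumerate}[(a)]
\item $Y(i,i,s)=0$ for all $s\le h$;
\item for every $j\in R$ there is an $s\le h+1$ with $Y(i,j,s)=1$.
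\end{enumerate}

Now fix disjoint sets $P$ and $R$ of these sizes. For one agent $i\in P$, the probability of (a) or (b) is at most
\[
2^{-h}+\bigl(1-2^{-h-1}\bigr)^{\ell-2}
\le\frac{4\log^2n}{n}+\exp\left(-\frac{\log^2n}{n}\cdot\frac{n}{\log n}\right)
\le\frac{5\log^2n}{n}.
\]
These events are independent for different $i$, since they involve different entries of $Y$. There are at most $3^n$ pairs $(P,R)$, and $|P|\ge n-n/\log n-5$. A union bound gives
\[
p\le3^n\left(\frac{5\log^2n}{n}\right)^{n-n/\log n-5}=2^{-n\log n+O(n\log\log n)}.\qedhere
\]
\end{proof}

Combining Proposition~\ref{prop:ece}, Theorem~\ref{thm:exact} and Lemma~\ref{lem:bits} determines the cost of EF1.

\begin{corollary}\label{cor:exact}
We have $n\log n-O(n\log\log n)\le B(n,1,1)\le\lceil\log n!\rceil$. The upper bound is attained deterministically, and the lower bound also holds for informed algorithms.
\end{corollary}

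\section{Approximate EF\texorpdfstring{$k$}{k}}\label{sec:approx}

The instances of Theorem~\ref{thm:exact} become easy once we allow a small multiplicative loss or a second removed good. We now show that these relaxations still cost $\Omega(n\log n)$ bits when $k$ is fixed. The reason is a birthday effect. Among roughly $n^{k/(k+1)}$ marked goods, some $k+1$ are likely to share a bundle, while any particular agent is unlikely to hold even one.

\begin{theorem}\label{thm:approx}
Let $n\ge3$, $k\ge1$ and $\alpha\in(0,1]$. If an informed randomized algorithm achieves $\alpha$-EF$k$ with probability $p$, then
\[
p\le n^2\bigl(e(2k+3)^2\bigr)^n\left(\frac{\ln n}{n}\right)^{(n-2)/(k+1)}.
\]
This holds even on instances with $2(k+1)n+2$ goods.
\end{theorem}
\begin{proof}
Let $M=2(k+1)n$ and $q=(\ln n/n)^{1/(k+1)}$. The core is a marked sequence with parameters $(M,q,2M/\alpha)$ and values $v_i=w_i$. It is followed by the two closing goods. By Lemma~\ref{lem:hide}, an agent is trapped if she holds no good marked for her while another agent holds $k+1$ such goods.

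Fix a deterministic algorithm and a vector $(N_1,\dots,N_n)$ of nonnegative integers with sum $M$. For each $j$, form $\lfloor N_j/(k+1)\rfloor$ disjoint \emph{blocks} of size $k+1$ from the pairs $(j,1),\dots,(j,N_j)$. There are at least $M/(k+1)-n=n$ blocks in total. Let $F_i$ be the event that at least one of the following holds:
\begin{enumerate}[(a)]
\item $Y(i,i,s)=1$ for some $s\le N_i$;
\item every block contains a pair $(j,s)$ with $Y(i,j,s)=0$.
\end{enumerate}
The events $F_1,\dots,F_n$ are independent, and
\[
\Pr[F_i]\le qN_i+(1-q^{k+1})^n\le qN_i+1/n\le q(N_i+1).
\]

Suppose that each agent $j$ receives exactly $N_j$ core goods. If $F_i$ fails, then $i$ is trapped. By Lemma~\ref{lem:trap}, an $\alpha$-EF$k$ outcome thus requires at least $n-2$ of the events $F_i$. By the AM--GM inequality, this has probability at most
\[
n^2q^{n-2}\prod_{i\in[n]}(N_i+1)\le n^2q^{n-2}(2k+3)^n .
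\]
There are at most $\binom{M+n}{n}\le(e(2k+3))^n$ vectors $(N_1,\dots,N_n)$, and a union bound completes the proof.
\end{proof}

Let \Rand{} be the algorithm that gives each good to an independent, uniformly random agent. It ignores the values entirely. Nevertheless, for a factor of order $1/\log n$, it nearly attains the exponent in Theorem~\ref{thm:approx}.

\begin{theorem}\label{thm:rand}
For all sufficiently large $n$ and all $2\le k\le\log n$, \Rand{} achieves $\frac{1}{12\log n}$-EF$k$ with probability at least
\[
\frac12\left(\frac{n^{-1/k}}{32\,k\log n}\right)^n .
\]
\end{theorem}
\begin{proof}[Proof idea]
Start from a random allocation. Let the agents take turns, each picking a random good among her best $r\approx n^{1-1/k}/\log n$ unpicked goods. After a small repair, any other bundle contains at most $k$ goods that an agent prefers to her pick: one pick and $k-1$ of her $r$ candidates. The rest of that bundle is worth $O(\log n)$ times her own. Since every agent had $r$ choices, the procedure yields many distinct fair allocations. Appendix~\ref{app:rand} gives the full proof.
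\end{proof}

Lemma~\ref{lem:bits} and Proposition~\ref{prop:ece} turn the two theorems into bounds on prediction length.

\begin{corollary}\label{cor:approx}
Let $n$ be sufficiently large and $1\le k\le\log n$. For every $\alpha\in(0,1]$, and also for informed algorithms,
\[
B(n,k,\alpha)\ge\frac{n\log n}{k+1}-O(n\log\log n).
\]
In particular, $B(n,k,\alpha)=\Theta(n\log n)$ for every fixed $k$. If $\alpha\le1/(12\log n)$, then also
\[
B(n,k,\alpha)\le\frac{n\log n}{k}+O(n\log\log n).
\]
\end{corollary}

\section{Randomization Needs Logarithmically Many Removals}\label{sec:log}

Theorem~\ref{thm:approx} becomes vacuous when $k$ reaches the order of $\log n/\log\log n$. To go further, we must deal with algorithms that identify the few unlucky agents and compensate them. Compensation takes time, and during that time those agents are trapped. We therefore interrupt the sequence at a random moment and retire a random agent, so that her envy becomes permanent. We then start again at a larger scale.

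\begin{theorem}\label{thm:log}
Let $n\ge4$, $k\ge1$ and $\alpha\in(0,1]$. If an informed randomized algorithm achieves $\alpha$-EF$k$ with probability $p$, then
\[
\text{\emph{(i)}}\quad p\le4\exp\left(-\frac{n}{2^{5k+12}}\right)
\qquad\text{and}\qquad
\text{\emph{(ii)}}\quad1-p\ge2^{-O(k+\log n)} .
\]
Both bounds hold even on instances with $O(kn^2)$ goods.
\end{theorem}
\begin{proof}
\textbf{Part (i).} We may assume $n\ge2^{5k+12}$, since otherwise the bound exceeds one. The core consists of $E=\lfloor n/2\rfloor$ epochs of $L=(k+1)n$ goods each. Let $M=EL$ and $Q=2M/\alpha$. All agents are initially \emph{active}.

In epoch $a\in[E]$, draw independently a marked sequence with parameters $(L,1/2,Q)$, a uniform \emph{cut} $T\in[L]$, and a uniform \emph{target} among the active agents. An active agent $i$ values each of the first $T$ goods $g$ of the epoch at $Q^{(a-E)2^L}w_i(g)$. All other values in the epoch are zero. At the end of the epoch, the target becomes inactive for good. The two closing goods follow the last epoch.

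By Lemma~\ref{lem:hide}, all core values are at most $1/Q$, and each positive value in an epoch is at least $Q$ times every value in earlier epochs. Call an active agent \emph{exposed} at step $t$ if, among the first $t$ goods of the epoch, she holds none that is marked for her and another agent holds $k+1$ that are. A target who is exposed at step $T$ values all later core goods at zero. She is therefore trapped in the final allocation.

Fix a deterministic algorithm and condition on all earlier epochs. We claim that the target is exposed at the cut with probability at least $\gamma=2^{-5k-9}$. Run the algorithm on the current epoch without a cut. This run is independent of $T$ and of the target, and it agrees with the real run on the first $T$ goods. Apply Lemma~\ref{lem:table} to it.

For each $j\in[n]$, let $U_j$ be the set of active agents $i\ne j$ such that
\[
Y(i,j,s)=1\text{ for all }s\le k+1
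\qquad\text{and}\qquad
Y(i,i,s)=0\text{ for all }s\le k .
\]
There are at least $n/2$ active agents other than $j$, and each belongs to $U_j$ independently with probability $2^{-2k-1}$. Let $u=n\,2^{-2k-3}$, so that $\mathbb E|U_j|\ge2u$. A Chernoff bound gives $\Pr[|U_j|<u]\le e^{-u/4}$. Our assumption on $n$ implies $u/4\ge n^{3/5}/2\ge\ln(2n)$. Hence, with probability at least $1/2$, we have $|U_j|\ge u$ for all $j$.

Suppose this happens. Let $t^*\le kn+1$ be the first step at which some agent $j$ holds $k+1$ goods of the epoch. Everyone else then holds at most $k$, so all members of $U_j$ are exposed. Each stays exposed at least until she receives another good. Thus at least $u/2$ agents are exposed at each of the steps $t^*,\dots,t^*+\lfloor u/2\rfloor$. There are at least $u/2$ such steps, and they all lie in $[L]$. The target is therefore exposed at the cut with probability at least
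\[
\frac12\cdot\frac{u}{2L}\cdot\frac{u}{2n}=\frac{2^{-4k-9}}{k+1}\ge\gamma ,
\]
which proves the claim.

Let $X$ count the epochs whose target is exposed at the cut. The targets are distinct, so Lemma~\ref{lem:trap} shows that $\alpha$-EF$k$ requires $X\le2$. Applying the claim to each epoch in turn and using $E\ge n/4$, we get
\[
p\le\Pr[X\le2]\le4\,\mathbb E\bigl[2^{-X}\bigr]\le4(1-\gamma/2)^E\le4\exp(-\gamma n/8).
\]

\textbf{Part (ii).} Let $h=\max\{4k,\lceil8\ln(8n)\rceil\}$. Use the same construction with a single epoch of length $L=nh$. Now every agent who is exposed at the cut is trapped. Consider the event that each $i\in\{1,2,3,4\}$ satisfies
\[
\sum_{s\le h}Y(i,i,s)=0
\qquad\text{and}\qquad
\sum_{s\le h}Y(i,j,s)\ge k+1\quad\text{for all }j\ne i .
\]
By Hoeffding's inequality and independence, it has probability at least $16^{-h}(1-4ne^{-h/8})\ge16^{-h}/2$. On this event, consider the first step at which some agent holds $h$ goods. It lies in $[L]$, and at least three of the four agents are exposed at that step. The cut equals that step with probability $1/L$. By Lemma~\ref{lem:trap}, $1-p\ge16^{-h}/(2nh)=2^{-O(k+\log n)}$.
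\end{proof}

The \Like{} rule of \citet{aleksandrov2015} gives each good to a uniformly random agent among those who value it positively. \citet[Theorem~6.1]{cohen2026} prove that, for $\varepsilon,\delta\in(0,1)$, it achieves $(1-\varepsilon)$-EF$k$ with probability $1-\delta$ whenever $k\ge\lceil(2/\varepsilon)\ln(n(n-1)/\delta)\rceil$. This order of growth is optimal.

\begin{corollary}\label{cor:log}
Let $n\ge4$, $\delta\in(0,1/2]$ and $\alpha\in(0,1]$. If a randomized algorithm, informed or not, achieves $\alpha$-EF$k$ with probability $1-\delta$, then $k\ge c\log(n/\delta)$ for an absolute constant $c>0$. For every fixed $\alpha<1$, the least achievable $k$ is therefore $\Theta(\log(n/\delta))$.
\end{corollary}
\begin{proof}
Since $p=1-\delta\ge1/2$, Theorem~\ref{thm:log}(i) gives $n\le2^{5k+12}\ln8$. Thus $\log n\le5k+14\le19k$. Part (ii) then gives $\log(1/\delta)=O(k)$.
\end{proof}

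\section{Conclusion}

The known failures of EF1 under particular predictions reflect a general obstacle. Exact EF1 costs $(1-o(1))\log n$ predicted bits per agent. Every positive approximation to EF$k$ with constant $k$ still costs $\Theta(\log n)$ bits per agent, and randomization alone needs $\Theta(\log n)$ removed goods for any fixed factor below one. Approximate PROP1, in contrast, is achievable with randomization alone. This supports the view of \citet{choo2026} that proportionality is the appropriate target when predictions are weak.

Three questions remain. For small $\alpha$, we do not know whether the leading constant in Corollary~\ref{cor:approx} is $1/(k+1)$, $1/k$ or something in between. We do not know whether $O((n\log n)/k)$ bits suffice for a constant factor $\alpha$ as $k$ grows. Finally, our constructions need very high precision, and it would be interesting to determine the cost of EF1 when all values are polynomially bounded integers.

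\begin{thebibliography}{99}

\bibitem[Aleksandrov et~al.(2015)]{aleksandrov2015}
M.~Aleksandrov, H.~Aziz, S.~Gaspers, and T.~Walsh. Online fair division: Analysing a food bank problem. In \emph{IJCAI}, 2015.

\bibitem[Aleksandrov and Walsh(2017)]{aleksandrov2017}
M.~Aleksandrov and T.~Walsh. Most competitive mechanisms in online fair division. In \emph{KI}, 2017. arXiv:2006.15909.

\bibitem[Benad\`e et~al.(2018)]{benade2018}
G.~Benad\`e, A.~M. Kazachkov, A.~D. Procaccia, and A.~Psomas. How to make envy vanish over time. In \emph{EC}, 2018.

\bibitem[Boyar et~al.(2016)]{boyar2016}
J.~Boyar, S.~Kamali, K.~S. Larsen, and A.~L\'opez-Ortiz. Online bin packing with advice. \emph{Algorithmica}, 74(1), 2016.

\bibitem[Boyar et~al.(2017)]{boyar2017}
J.~Boyar, L.~M. Favrholdt, C.~Kudahl, K.~S. Larsen, and J.~W. Mikkelsen. Online algorithms with advice: A survey. \emph{ACM Computing Surveys}, 50(2), 2017.

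\bibitem[Budish(2011)]{budish2011}
E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem[Chen and Long(2026)]{chen2026}
T.~Chen and J.~Long. Randomized online fair division: High-probability and expected realized fairness. arXiv:2609.23577, 2026.

\bibitem[Choo et~al.(2026)]{choo2026}
D.~Choo, W.~Fu, D.~Khu, T.~Y. Neoh, T.-Y. Poon, and N.~Teh. Approximate proportionality in online fair division. In \emph{ICML}, 2026. arXiv:2508.03253.

\bibitem[Cohen et~al.(2026)]{cohen2026}
S.~Cohen, N.~Teh, and M.~Wooldridge. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

\bibitem[Du and Sun(2026)]{du2026}
Y.~Du and A.~Sun. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.

\bibitem[Feige(2025)]{feige2025}
U.~Feige. Low communication protocols for fair allocation of indivisible goods. In \emph{EC}, 2025.

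\bibitem[Halpern et~al.(2025)]{halpern2025}
D.~Halpern, A.~Psomas, P.~Verma, and D.~Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. In \emph{EC}, 2025.

\bibitem[Lipton et~al.(2004)]{lipton2004}
R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[Neoh et~al.(2025)]{neoh2025}
T.~Y. Neoh, J.~Peters, and N.~Teh. Online fair division with additional information. arXiv:2505.24503, 2025.

\bibitem[Neoh and Teh(2026)]{neoh2026}
T.~Y. Neoh and N.~Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

\end{thebibliography}

\appendix

\section{Omitted Proof from Section~\ref{sec:approx}}\label{app:rand}

\subsection{Proof of Theorem~\ref{thm:rand}}

Goods that everyone values at zero do not affect $\alpha$-EF$k$, so we may add such goods and assume $m\ge2n$. For each agent, fix a strict ranking of $G$ by nonincreasing value. Let $W$ be the set of goods that some agent ranks among her first $2n$, so that $|W|\le2n^2$. Set
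\[
r=\left\lfloor\frac{n^{1-1/k}}{\log n}\right\rfloor
\qquad\text{and}\qquad
\lambda=r^kn^{1-k}\le(\log n)^{-k}.
\]
Since $k\ge2$ and $n$ is large, $r\ge n^{1-1/k}/(2\log n)$.

Consider the following offline experiment. For $i=1,\dots,n$, let $C_i$ consist of the $r$ goods that agent $i$ ranks first in $G\setminus\{f_1,\dots,f_{i-1}\}$, and choose her \emph{pick} $f_i$ uniformly from $C_i$. Note that $C_i\subseteq W$. Independently, choose a uniformly random \emph{coloring} $\sigma:G\to[n]$. The experiment has $r^nn^m$ equally likely outcomes $(f,\sigma)$.

A \emph{clash} is a set of $k$ goods that have the same color and lie in a common set $C_i$. Color $j$ is \emph{blocked} for a good $g$ if some $C_i$ containing $g$ also contains $k-1$ other goods of color $j$.

\begin{lemma}\label{lem:typical}
With probability at least $1/2$, all of the following hold.
\begin{enumerate}[(a)]
\item Every good lies in at most $4r\log n$ of the sets $C_i$.
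\item For every good, fewer than $n/2$ colors are blocked.
\item There are at most $n/(k\log n)$ clashes.
\item Every family of disjoint clashes of one color covers fewer than $\log n$ goods.
\item Every color appears on fewer than $\log n$ picks.
\item For all $i\ne j$ and every prefix $P$ of the ranking of agent $i$,
\[
|\sigma^{-1}(j)\cap P|\le2\,|\sigma^{-1}(i)\cap P|+6\log n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each property fails with probability $o(1)$, uniformly in $k$ and in the instance.

(a) Whenever a good lies in $C_i$, it is picked with probability $1/r$, after which it lies in no later set. A fixed good thus violates (a) with probability at most $(1-1/r)^{\lfloor4r\log n\rfloor}\le n^{-3}$. Take a union bound over $W$. From now on, condition on picks that satisfy (a). The coloring remains uniform.

(b) Fix $g\in W$. At most $4r\log n\cdot r^{k-1}$ sets of $k-1$ goods can witness that a color is blocked for $g$. Each is entirely of a given color with probability $n^{1-k}$. The product of these two quantities is $4\lambda\log n\le4/\log n\le1/16$. Witnesses for different colors are disjoint, so $\lceil n/2\rceil$ given colors are all blocked with probability at most $16^{-n/2}$. A union bound over $g$ and the sets of colors gives $2n^2\cdot2^n\cdot4^{-n}$.

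(c) The expected number of clashes is at most $n\cdot r^k\cdot n^{1-k}=n\lambda$. By Markov's inequality, (c) fails with probability at most $k\lambda\log n\le k(\log n)^{1-k}\le2/\log n$.

(d) A violation requires $s=\lceil(\log n)/k\rceil$ disjoint clashes of one color. For a given color, this has probability at most $(n\,r^kn^{-k})^s=\lambda^s\le(\log n)^{-\log n}=o(1/n)$.

(e) A given color appears on at least $s=\lceil\log n\rceil$ of the $n$ picks with probability at most $\binom ns n^{-s}\le1/s!=o(1/n)$.

(f) Fix $i\ne j$. Let $D_t=|\sigma^{-1}(j)\cap P|-2|\sigma^{-1}(i)\cap P|$, where $P$ is the prefix of length $t$. Since $3/2+(3/2)^{-2}\le2$, the process $(3/2)^{D_t}$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, $D_t$ ever exceeds $6\log n$ with probability at most $(2/3)^{6\log n}\le n^{-3}$. Take a union bound over the pairs.
\end{proof}

Call an outcome $(f,\sigma)$ \emph{typical} if it satisfies (a)--(f). We map every typical outcome to a fair allocation, and then bound the number of preimages.

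\paragraph{Constructing the allocation.}
Take a maximal family of pairwise disjoint clashes, and let $Z$ be its union. By (c), $|Z|\le n/\log n\le n/2$. By (b), we can greedily give the goods of $Z$ pairwise distinct new colors, none of which is blocked for its good. Make these choices by a fixed rule, and call the resulting coloring $\sigma'$.

No set $C_i$ contains $k$ goods with the same color under $\sigma'$. Indeed, at most one of these goods would belong to $Z$. If none did, they would form a clash disjoint from $Z$, contradicting maximality. If one did, its new color would have been blocked.

Let $A_j$ consist of $f_j$ and all unpicked goods $g$ with $\sigma'(g)=j$. This defines an allocation, and
\begin{equation}\label{eq:few}
\text{every set }A_j\cap C_i\text{ contains at most }k-1\text{ unpicked goods.}
\end{equation}

\paragraph{Fairness.}
Compared with $\sigma^{-1}(j)$, the bundle $A_j$ gains at most two goods, namely one pick and one good of $Z$. By (d) and (e), it loses fewer than $2\log n$ goods. Hence (f) implies, for $i\ne j$ and every prefix $P$ of the ranking of agent $i$,
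\begin{equation}\label{eq:prefix}
|A_j\cap P|\le2\bigl(|A_i\cap P|+2\log n\bigr)+6\log n+2\le2\,|A_i\cap P|+11\log n .
\end{equation}
Let $S$ be the set of goods in $A_j$ that agent $i$ ranks before $f_i$. Each of them is a pick or lies in $C_i$. As $A_j$ contains only one pick, \eqref{eq:few} gives $|S|\le k$. Every good of $A_j\setminus S$ is worth at most $v_i(f_i)$ to agent $i$. For $y\ge0$, the set $P_y=\{g:v_i(g)>y\}$ is a prefix of her ranking. By \eqref{eq:prefix} and $f_i\in A_i$,
\[
v_i(A_j\setminus S)\le\int_0^{v_i(f_i)}|A_j\cap P_y|\,dy
\le2\,v_i(A_i)+11\log n\cdot v_i(f_i)
\le12\log n\cdot v_i(A_i).
\]
The allocation is therefore $\frac1{12\log n}$-EF$k$.

\paragraph{Counting preimages.}
Fix an allocation $(A_1,\dots,A_n)$ obtained in this way, and consider the typical outcomes that map to it. The picks $f_1,\dots,f_{i-1}$ determine $C_i$. The pick $f_i$ lies in $A_i\cap C_i$, which has at most $k$ elements by \eqref{eq:few}. So there are at most $k^n$ possibilities for $f$.

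Given $f$, the coloring $\sigma$ is determined by the original colors of the $n$ picks, together with the list of goods in $Z$ and their original colors. There are $n^n$ possibilities for the former. Since $Z\subseteq W$, there are at most $(2n^3+1)^{n/\log n}\le16^n$ possibilities for the latter. Each allocation thus has at most $(16kn)^n$ typical preimages.

By Lemma~\ref{lem:typical}, there are at least $\frac12r^nn^m$ typical outcomes. The fraction of the $n^m$ allocations that are $\frac1{12\log n}$-EF$k$ is therefore at least
\[
\frac12\left(\frac{r}{16kn}\right)^n\ge\frac12\left(\frac{n^{-1/k}}{32\,k\log n}\right)^n .
\]
Since \Rand{} returns a uniformly random allocation, the theorem follows. \qed

\end{document}
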